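# Tight Query Complexity for Maximizing Sparse Boolean Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse polynomial on the Boolean hypercube can be maximized by first learning it uniformly. Van Doornmalen, Molina, Verdugo and Verschae showed that learning an $s$-sparse polynomial in $n\ge s$ variables takes order $ns^2$ noisy queries. We determine how much of this cost can be saved when only a maximizer is wanted. At every noise level $\sigma\ge0$, finding an $\varepsilon$-optimal point with constant probability takes $\Theta(s^2+\sigma^2s^3/\varepsilon^2)$ adaptive queries. Up to constants, this is an $s/n$ fraction of the cost of uniform learning, which we also determine for every $\sigma$. If $|f|$ need only be maximized within a factor $K\le c\sqrt{s/\log(2s)}$, the noise term becomes $\sigma^2s^3/(K\varepsilon)^2$, up to a factor $\log(2K)$. The lower bounds come from two constructions. The first hides a point at which all $s$ terms agree. The second makes each new parity of a set-disjointness instance cost order $s$ exact evaluations.

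## 1 Introduction

Choosing a binary configuration with an expensive simulator amounts to maximizing an unknown function $f\colon\{-1,1\}^n\to[-1,1]$ from few noisy evaluations. A common assumption, used for instance in hyperparameter tuning [2], is that $f$ has at most $s$ nonzero Fourier–Walsh coefficients, in unknown positions. One then fits a sparse surrogate and maximizes it.

This procedure is safe when the surrogate is accurate at every point. For $s\le n$ and noise level $\sigma$ bounded away from zero, van Doornmalen et al. [1] proved that uniform accuracy $\varepsilon$ costs $\Theta(\sigma^2ns^2/\varepsilon^2)$ queries. For exact queries they gave bounds between $sn/\log s$ and $sn\log^2s$.

Their motivation is optimization, but their lower bounds concern learning. For maximization, the lower bounds known to us are $\Omega(\sigma^2s^2/\varepsilon^2)$, from linear functions [3], and $\Omega(s)$, from indicators of affine subspaces. Both leave a gap of order $n$.

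**Our contributions.** We close this gap. For $1\le s\le n$, small $\varepsilon$, constant confidence and every $\sigma\ge0$, the query complexities of maximization and of uniform learning are

$$
m^{\max}=\Theta\Big(s^2+\frac{\sigma^2s^3}{\varepsilon^2}\Big)
\qquad\text{and}\qquad
m^{*}=\Theta\Big(sn+\frac{\sigma^2s^2n}{\varepsilon^2}\Big).
$$

Thus, for the task that motivates [1], the dimension $n$ can be replaced by $s$ and by nothing smaller. The two lower bounds on $m^{\max}$ are our main results, and they hold for all randomized adaptive algorithms. The formula for $m^*$ is a by-product. At constant confidence, it separates the design cost from the noise cost, as asked in [1, Section 5].

We then allow a multiplicative loss $K$. In the noise term, $n$ can now be replaced by $s\log(2K)/K^2$, and by nothing smaller than $s/K^2$. Our algorithms are efficient in queries; we make no claim about running time.

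**Related work.** Exact recovery from $O(sn)$ noiseless queries is known [4]. For Boolean-valued targets and uniform random examples, Haviv and Regev [5] proved an $\Omega(s(n-\log s))$ lower bound; see also [6]. Bandit optimization has been studied for sparse linear rewards [7] and for low-rank polynomials on the ball [8]. Berny [9] studied the black-box complexity of sums of independent signed parities. Håstad and Venkatesh [10] studied approximation ratios of order $\sqrt s$ when the polynomial is given explicitly.

Several of our ingredients are borrowed. Random linear hashing of frequencies, followed by decoding from shifts, is standard in sparse Fourier algorithms and testing [4, 11, 12]. Our noisy instance resembles the priors for sparse linear functionals in the Gaussian sequence model [13], where there are no queries to choose. We analyze it by a hybrid argument and Bonami's two-point fourth-moment inequality [14].

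The exact-query bound follows the communication method of Blais, Brody and Matulef [15]. It uses the familiar random-partition test for Hamming weight, sparsified by sampling as in [16]. Section 4 combines Maurey's sampling argument [17] with the powering trick of Alon [18] and Latała and Nayar [19].

## 2 Model

**Fourier–Walsh representation.** We identify the hypercube with $\mathbb F_2^n$ and write $\chi_S(x)=(-1)^{\langle S,x\rangle}$ for $S\in\mathbb F_2^n$. Every function has an expansion $f=\sum_S\theta_S(f)\chi_S$. Norms $\|f\|_{L_p}$ and inner products of functions refer to the uniform probability measure. The class $\mathcal S_{n,s}$ consists of the functions with at most $s$ nonzero coefficients and $\|f\|_{L_\infty}\le1$. The letters $c,C$ denote positive universal constants.

**Adaptive noisy query model.** As in [1], a randomized algorithm chooses $X_t$ from its past observations and receives $Y_t=f(X_t)+\xi_t$. The noises are independent and centered, with $\mathbb P(|\xi_t|\ge u)\le2e^{-u^2/2\sigma^2}$. The case $\sigma=0$ means exact queries. The transcript includes the algorithm's coins. We consider three goals:

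- $m^*$: output $\widehat f$ with $\|f-\widehat f\|_{L_\infty}\le\varepsilon$;
- $m^{\max}$: output $\widehat x$ with $f(\widehat x)\ge\max f-\varepsilon$;
- $m^{(K)}$: output $\widehat x$ with $|f(\widehat x)|\ge(\|f\|_{L_\infty}-\varepsilon)/K$.

Each symbol denotes the least number of queries that achieves the goal with probability at least $3/4$, for every $f\in\mathcal S_{n,s}$ and every admissible noise.

**On the specificity of maximization.** The support-search lower bound of [1] does not transfer, because all members of its hard family share a known maximizer. A direct application of Fano's inequality to the answer also falls short. In our instances the maximizer has only $O(s)$ bits, whereas the claimed cost is that of collecting order $s^2$ bits about the frequencies. We must therefore show that an algorithm can learn a great deal about $f$ and still know almost nothing about where it peaks.

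## 3 Additive maximization

**Theorem 3.1 (Query complexity of maximization).** *For all $1\le s\le n$, $0<\varepsilon<1/10$ and $\sigma\ge0$,*

$$
c\Big(s^2+\frac{\sigma^2s^3}{\varepsilon^2}\Big)\le m^{\max}\le C\Big(s^2+\frac{\sigma^2s^3}{\varepsilon^2}\Big).
$$

**Corollary 3.2 (Uniform learning).** *There is a universal $\varepsilon_0>0$ such that $m^*=\Theta(sn+\sigma^2s^2n/\varepsilon^2)$ for all $1\le s\le n$, $0<\varepsilon\le\varepsilon_0$ and $\sigma\ge0$.*

### 3.1 Additive upper bound

We first remove the dependence on the dimension.

**Lemma 3.3 (Range-preserving restriction).** *Let $f$ be $s$-sparse and let $A\colon\mathbb F_2^k\to\mathbb F_2^n$ be a uniformly random linear map. Then $f\circ A$ is $s$-sparse. With probability at least $1-2^{s-k}$, it has the same range as $f$.*

*Proof.* Sparsity follows from $\chi_S\circ A=\chi_{A^\top S}$. Let $W$ be the span of the frequencies of $f$. Since $|W|\le2^s$, the map $A^\top$ is injective on $W$ with probability at least $1-2^{s-k}$.

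On this event, for each $x$, the functional $A^\top S\mapsto\langle S,x\rangle$ is well defined on $A^\top W$. It extends to $\langle\cdot,y\rangle$ for some $y\in\mathbb F_2^k$, and then $f(Ay)=f(x)$. ∎

We next need a learner whose cost has the right order when the noise is small.

**Proposition 3.4 (Coefficient recovery).** *For all $n,s\ge1$, $\varepsilon>0$ and $\sigma\ge0$, there is an algorithm with $O(s^2+sn+\sigma^2s^2n/\varepsilon^2)$ queries that, for every $s$-sparse $f$, returns $\widehat f$ with $\|\theta(f)-\theta(\widehat f)\|_1\le\varepsilon$ with probability at least $0.9$.*

The algorithm estimates the coefficient values on a random subspace with $O(s^2)$ points. It then decodes the frequencies from $O(n)$ random shifts of a small design. The proof is in Appendix B.1.

For the upper bound of Theorem 3.1, take $k=s+4$ in Lemma 3.3. Learn $f\circ A$ to accuracy $\varepsilon/2$ by Proposition 3.4, and return the image under $A$ of a maximizer of the estimate. The failure probability is at most $1/16+1/10<1/4$.

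### 3.2 Additive lower bound

We begin with the noise term, taking $\xi_t\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Draw $S_1,\dots,S_s$ independently and uniformly from $\mathbb F_2^r$, and set

$$
f=a\sum_{i=1}^s\eta_i\chi_{S_i}.
$$

Let $\mathbb Q$ be the law of the transcript when the $\eta_i$ are independent uniform signs. For $z\in\mathbb F_2^r$, let $\mathbb P_z$ be its law when $\eta_i=\chi_{S_i}(z)$. In the second case all terms agree at $z$, so $f(z)=as$.

**Lemma 3.5 (Hidden peak).** *For every adaptive algorithm with $m\le r\sigma^2/(35a^2)$ queries,*

$$
2^{-r}\sum_z\operatorname{TV}(\mathbb P_z,\mathbb Q)\le2s\,2^{-r/16}.
$$

*Proof sketch.* We align the terms with $z$ one at a time. The difficulty is that the terms already aligned may steer the queries toward $z$. We therefore define a weight $V$, depending only on the queries, that measures how strongly they combine to each point. A fourth-moment supermartingale shows that aligning one more term has little effect on transcripts where $z$ has small weight, even if the algorithm knows $z$. It remains to check that the weight of $z$ is usually small under $\mathbb Q$, where the queries do not depend on $z$. The full proof is in Appendix B.2. ∎

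The next statement also serves Section 4.

**Proposition 3.6 (Noisy lower bound).** *Let $K\ge1$ and $0<\varepsilon\le1/2$. Let $r$ be an integer with*

$$
16\log_2(24s)\le r\le\min\{n,\ s/(16K^2)\}.
$$

*Then $m^{\max}$ and $m^{(K)}$ are both at least $r\sigma^2s^2/(140\varepsilon^2)$.*

*Proof.* Use the planted function on the first $r$ variables, with $z$ uniform and $a=2\varepsilon/s$. It belongs to $\mathcal S_{n,s}$, and $f(z)=\|f\|_{L_\infty}=2\varepsilon$. Either goal therefore requires $|f(\widehat x)|\ge\varepsilon/K$.

For $x\ne z$, the signs $\chi_{S_i}(x+z)$ are independent and uniform. By Hoeffding's inequality, the probability that some $x\ne z$ has $|f(x)|\ge\varepsilon/K$ is at most $2^{r+1}e^{-s/(8K^2)}\le1/8$.

If $m\le r\sigma^2s^2/(140\varepsilon^2)$, Lemma 3.5 gives

$$
\mathbb P(\widehat x=z)\le2^{-r}+2s\,2^{-r/16}\le1/8.
$$

The success probability is then at most $1/4$. ∎

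Exact queries require a different construction. It has two components, whose proofs are in Appendix B.3.

**Lemma 3.7 (Unit-vector test).** *There is a function $g\colon\mathbb F_2^r\to[0,1]$ with at most $328r$ terms that equals $1$ on the unit vectors and is at most $8/9$ elsewhere.*

For the second component, let $H\in\mathbb F_2^{\ell\times r}$ be uniform, and consider an oracle that reports whether $y=Hx$. Call a query $(x,y)$ a *hit* if the answer is yes. A hit is *fresh* if $x$ lies outside the span of the first components of the earlier hits.

**Lemma 3.8 (Fresh hits).** *An adaptive algorithm with $m$ queries obtains at least $j$ fresh hits with probability at most $\binom mj2^{-\ell j}$.*

For $\alpha,\beta\in\mathbb F_2^r$, we combine the two components into

$$
f(x,y)=\tfrac9{10}\,g(x)+\tfrac1{10}\,\mathbf 1\{y=Hx\}\,\mathbf 1\{\langle\alpha,x\rangle=\langle\beta,x\rangle=1\}.
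\tag{3.1}
$$

The first term turns maximization into a search for a common $1$ of $\alpha$ and $\beta$, which needs order $r$ parities. The second makes each new parity cost order $2^\ell$ queries. The sparsities of the two terms add, while their costs multiply.

**Proposition 3.9 (Exact-query lower bound).** *Let $328r+2^{\ell+2}\le s$, $r+\ell\le n$ and $\varepsilon<1/10$. If $r$ exceeds a universal constant, then $m^{\max}\ge c\,r2^\ell$, even for exact queries.*

The proof is in Appendix B.4. Taking $r$ and $2^\ell$ of order $s$ in Propositions 3.6 and 3.9 gives the lower bound of Theorem 3.1. Appendix B.5 gives the details and proves Corollary 3.2.

The saving over learning disappears once $s$ exceeds $n$. For $n<s\le2^{n/32}$, $\sigma\ge\varepsilon$ and $s$ large, Proposition 3.4 and Proposition 3.6 with $K=1$ and $r=\lfloor\min\{n,s/16\}\rfloor$ give $m^{\max}=\Theta(\sigma^2ns^2/\varepsilon^2)$.

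## 4 Multiplicative approximation

We now ask how much more can be saved by accepting a worse solution.

**Theorem 4.1 (Queries versus approximation ratio).** *For all $1\le s\le n$, $0<\varepsilon\le1/2$, $\sigma\ge0$ and $1\le K\le c\sqrt{s/\log(2s)}$,*

$$
c\,\frac{\sigma^2s^3}{K^2\varepsilon^2}\le m^{(K)}\le C\Big(s^2+\frac{\sigma^2s^3\log(2K)}{K^2\varepsilon^2}\Big).
$$

For $\sigma\ge\varepsilon$ the two sides differ by a factor $O(\log(2K))$. In particular, no constant ratio improves on the cubic rate.

### 4.1 Multiplicative upper bound

Restricting to about $s/K^2$ dimensions can shrink the maximum by a factor $K$. Learning the restriction uniformly to accuracy $\varepsilon/K$ would then cancel the saving.

We instead keep accuracy of order $\varepsilon$ and optimize over signed densities whose Fourier coefficients are all $O(1/K)$. Averaging against such a density reduces the estimation error by a factor of order $K$. The next lemma shows that one of these densities still correlates with $f$.

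**Lemma 4.2 (Flat witness).** *Let $f$ be $s$-sparse and let $2\le p\le s$ be even. Put $b=\sqrt{p/s}$ and $L=(36/b)^{p-1}$. There is a function $\phi$ with*

$$
\|\phi\|_{L_1}\le1,\qquad \|\phi\|_{L_\infty}\le L,\qquad \|\theta(\phi)\|_\infty\le2b,\qquad \langle\phi,f\rangle\ge\frac b{12}\|f\|_{L_\infty}.
$$

**Lemma 4.3 (Restricted witness).** *In the setting of Lemma 4.2, let $k=\lceil23\log_2L\rceil$ and let $A\colon\mathbb F_2^k\to\mathbb F_2^n$ be a uniformly random affine map. With probability at least $0.99$, the function $\psi=\phi\circ A$ satisfies*

$$
\|\psi\|_{L_1}\le2,\qquad \|\theta(\psi)\|_\infty\le3b,\qquad \langle\psi,f\circ A\rangle\ge\frac b{24}\|f\|_{L_\infty}.
$$

The algorithm learns $f\circ A$, finds a witness for the estimate by linear programming, and samples candidate points from that witness. All proofs are in Appendix C.

### 4.2 Multiplicative lower bound

Take $r=\lfloor s/(16K^2)\rfloor$. If the constant in the range of $K$ is small enough, then $r\ge16\log_2(24s)$. Also $r\le s\le n$. Proposition 3.6 now gives the lower bound of Theorem 4.1.

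## 5 Open directions

Our characterization is at constant confidence. For failure probability $\delta$, Lemma 3.3 and the upper bound of [1] give $O((\sigma^2+1)s^2(s+\log(1/\delta))/\varepsilon^2)$ queries. For $\sigma\ge1$, Theorem 3.1 therefore extends to all $2^{-s}\le\delta\le1/4$. For smaller $\delta$, we do not know whether a dimension-free bound must pay $s^2\log(1/\delta)$, although learning pays only $s\log(1/\delta)$.

We have not determined $m^{(K)}$ for exact queries, nor removed the logarithm in Theorem 4.1. Improving Lemma 4.2 to $L=e^{O(p)}$ would remove it. That would also imply that binary linear codes of length $s$ and bias $b/24$ have dimension $O(b^2s+\log(1/b))$, matching the Gilbert–Varshamov bound up to constants. To our knowledge this is open.

## A Tools

Besides textbook inequalities, we use three results.

**Lemma A.1 (Spectral sparsification [20]).** *If $\sum_iw_iw_i^\top=I_J$, there are weights $\omega_i\ge0$, at most $4J$ of them nonzero, with $I_J\preceq\sum_i\omega_iw_iw_i^\top\preceq9I_J$.*

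**Lemma A.2 (Set disjointness [21, 22]).** *Suppose two players hold $\alpha,\beta\in\{0,1\}^r$. A public-coin protocol that decides whether $\alpha_i=\beta_i=1$ for some $i$, with error at most $1/3$ on every input, communicates $\Omega(r)$ bits.*

**Lemma A.3 ([1, Theorem 4.1]).** *There is a universal $\varepsilon_0>0$ such that $m^*\ge c\sigma^2ns^2/\varepsilon^2$ whenever $1\le s\le n$ and $0<\varepsilon\le\varepsilon_0$.*

## B Omitted proofs of Section 3

### B.1 Proof of Proposition 3.4

We may assume $s\le2^n$, so that $\log(2s)=O(n)$. Put $\eta=c\varepsilon/s$ for a small constant $c$.

*Estimating the values.* Choose $\ell$ with $50s^2\le2^\ell<100s^2$, and a uniformly random linear map $B\colon\mathbb F_2^\ell\to\mathbb F_2^n$. Call $B^\top S$ the label of $S$. With probability at least $0.99$, the frequencies of $f$ have distinct labels. For every $v$,

$$
f(Bu+v)=\sum_S\theta_S\,\chi_S(v)\,\chi_{B^\top S}(u).
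\tag{B.1}
$$

Query $Bu$ equally often for all $u$, using $O(s^2+\sigma^2\log(2s)/\eta^2)$ queries in total. By subgaussian concentration and a union bound, with probability at least $0.99$ every empirical coefficient $\widetilde\theta_\lambda$ of $f\circ B$ has error at most $\eta$. We condition on these two events.

Let $\mathcal J=\{\lambda:|\widetilde\theta_\lambda|>2\eta\}$. The algorithm returns zero unless $1\le|\mathcal J|\le s$. Each $\lambda\in\mathcal J$ is the label of a unique frequency $S_\lambda$ of $f$, and $\widetilde\theta_\lambda$ has the sign of $\theta_{S_\lambda}$.

Let $h$ be the sum of the remaining terms of $f$. Its coefficients are at most $3\eta$ in absolute value, so $\|h\|_{L_2}^2\le9s\eta^2$.

*The design.* Let $\chi_{\mathcal J}(u)=(\chi_\lambda(u))_{\lambda\in\mathcal J}$. Apply Lemma A.1 to the vectors $2^{-\ell/2}\chi_{\mathcal J}(u)$. This gives weights $\pi_u\ge0$, at most $4s$ of them nonzero, with

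$$
I\preceq\sum_u\pi_u\,\chi_{\mathcal J}(u)\chi_{\mathcal J}(u)^\top\preceq9I.
$$

Taking traces shows that $\sum_u\pi_u\le9$. Put $q=s+\sigma^2/\eta^2$ and repeat each $u$ exactly $\lceil q\pi_u\rceil$ times. The resulting design has at most $13q$ points, and its matrix $\Phi$ satisfies $\Phi^\top\Phi\succeq qI$.

*Decoding the frequencies.* Draw $T=48n$ independent uniform shifts $v_1,\dots,v_T$. For each $t$, query $Bu+v_t$ for all $u$ in the design and apply least squares. By (B.1), coordinate $\lambda$ of the result is

$$
y_{t,\lambda}=\theta_{S_\lambda}\chi_{S_\lambda}(v_t)+e_{t,\lambda}.
$$

Here $e_t$ is $(\Phi^\top\Phi)^{-1}\Phi^\top$ applied to the sampled values of $h$ plus noise. Each point $Bu+v_t$ is uniform, and each noise has variance at most $4\sigma^2$. Hence

$$
\mathbb E\|e_t\|_2^2\le13\|h\|_{L_2}^2+4\sigma^2s/q\le121s\eta^2.
$$

By Markov's inequality, $\sum_t\|e_t\|_2^2\le CTs\eta^2$ with probability at least $0.99$. By Hoeffding's inequality, with probability at least $1-2^ne^{-T/8}\ge0.99$, any two distinct Walsh functions disagree on at least $T/4$ shifts.

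Let $\widehat S_\lambda$ minimize the Hamming distance between $(\chi_S(v_t))_t$ and $(\operatorname{sign}(y_{t,\lambda}\widetilde\theta_\lambda))_t$. If $\widehat S_\lambda\ne S_\lambda$, then at least $T/8$ of these signs are wrong. Each wrong sign forces $|e_{t,\lambda}|\ge|\theta_{S_\lambda}|$. By Cauchy–Schwarz,

$$
\sum_{\lambda:\,\widehat S_\lambda\ne S_\lambda}|\theta_{S_\lambda}|
\le\Big(\frac{8s}T\sum_t\|e_t\|_2^2\Big)^{1/2}\le Cs\eta.
$$

Return $\widehat f=\sum_{\lambda\in\mathcal J}\widetilde\theta_\lambda\chi_{\widehat S_\lambda}$. The value errors, the terms of $h$ and the wrong frequencies contribute at most $s\eta+3s\eta+2Cs\eta\le\varepsilon$ to the coefficient error. The failure probability is at most $0.04$, and decoding uses $O(nq)$ queries. ∎

### B.2 Proof of Lemma 3.5

Let $\Gamma=\mathbb F_2^r\times\mathbb F_2$, and write $\bar x=(x,1)$. The signed Walsh functions on $\mathbb F_2^r$ are exactly the maps $x\mapsto\omega(\bar x)$, where $\omega$ is a character of $\Gamma$. Thus $f(x)=a\sum_i\omega_i(\bar x)$ with independent characters $\omega_i$. They are uniform under $\mathbb Q$, and uniform subject to $\omega_i(\bar z)=1$ under $\mathbb P_z$.

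Put $\tau=a/\sigma$ and $\kappa=6\tau^2$. The assumption on $m$ gives

$$
(1+\kappa)^m\le e^{6r/35}\le2^{r/4}.
$$

*The weight.* Define $V_t\colon\Gamma\to[0,\infty)$ by

$$
V_0=\mathbf 1_{\{0\}},\qquad V_t(y)=V_{t-1}(y)+\kappa V_{t-1}(y+\bar X_t).
$$

On every transcript, $\sum_yV_m(y)=(1+\kappa)^m\le2^{r/4}$. Let

$$
\mathcal G_z=\{V_m(\bar z)\le2^{-r/2}\}.
$$

Each transcript lies outside $\mathcal G_z$ for at most $2^{3r/4}$ values of $z$. Since $\mathbb Q$ does not depend on $z$,

$$
2^{-r}\sum_z\mathbb Q(\mathcal G_z^c)\le2^{-r/4}.
\tag{B.2}
$$

*One hybrid step.* Fix $z$. Let $\mathbb P^{(j)}$ be the transcript law when only $\omega_1,\dots,\omega_j$ are conditioned to equal $1$ at $\bar z$. Then $\mathbb P^{(0)}=\mathbb Q$ and $\mathbb P^{(s)}=\mathbb P_z$. We claim that for every transcript event $\mathcal E\subseteq\mathcal G_z$,

$$
|\mathbb P^{(j)}(\mathcal E)-\mathbb P^{(j-1)}(\mathcal E)|\le2^{-r/16}.
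\tag{B.3}
$$

Condition on the algorithm's coins and on all $\omega_i$ with $i\ne j$. These have the same law in both hybrids. The transcript is now a function of the residuals

$$
R_t=\frac1\sigma\Big(Y_t-a\sum_{i\ne j}\omega_i(\bar X_t)\Big).
$$

Given $\omega_j=\omega$ and the past, $R_t$ has law $\mathcal N(\tau\omega(\bar X_t),1)$.

Let $\mathbb E_\circ$ denote expectation when the $R_t$ are instead independent with law $\frac12\mathcal N(\tau,1)+\frac12\mathcal N(-\tau,1)$, and the queries follow the same rule. Put $w_t=\tanh(\tau R_t)$. The likelihood ratio of $\omega$ against this reference law is

$$
\prod_{t=1}^m\big(1+w_t\,\omega(\bar X_t)\big)=\sum_{y\in\Gamma}U_m(y)\,\omega(y),
$$

where

$$
U_0=\mathbf 1_{\{0\}},\qquad U_t(y)=U_{t-1}(y)+w_tU_{t-1}(y+\bar X_t).
$$

Averaging over a uniform $\omega$ gives $U_m(0)$. Conditioning on $\omega(\bar z)=1$ multiplies the law of $\omega$ by $1+\omega(\bar z)$, and the average becomes $U_m(0)+U_m(\bar z)$. The conditional difference of the two probabilities in (B.3) is therefore

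$$
\mathbb E_\circ[U_m(\bar z)\mathbf 1_{\mathcal E}].
$$

*The supermartingale.* By induction, $U_t(y)=0$ whenever $V_t(y)=0$. With the convention $0/0=0$, define

$$
\Psi_t=\sum_{y\in\Gamma}\frac{U_t(y)^4}{V_t(y)}.
$$

Under the reference law, $w_t$ is symmetric and independent of the past, which determines $X_t$ and $V_t$. Moreover,

$$
\mathbb E_\circ w_t^2\le2\tau^2,\qquad \mathbb E_\circ w_t^4\le10\tau^4.
$$

For $\tau\le1$ these bounds follow from $|w_t|\le\tau|R_t|$, and for $\tau>1$ from $|w_t|\le1$. Consequently, for all real $u,u'$,

$$
\mathbb E_\circ(u+w_tu')^4\le u^4+12\tau^2u^2u'^2+10\tau^4u'^4\le(u^2+\kappa u'^2)^2.
$$

Write $y'=y+\bar X_t$. The last inequality and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E_\circ[\Psi_t\mid R_1,\dots,R_{t-1}]
&\le\sum_y\frac{\big(U_{t-1}(y)^2+\kappa U_{t-1}(y')^2\big)^2}{V_{t-1}(y)+\kappa V_{t-1}(y')}\\
&\le\sum_y\Big(\frac{U_{t-1}(y)^4}{V_{t-1}(y)}+\kappa\frac{U_{t-1}(y')^4}{V_{t-1}(y')}\Big)\\
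&=(1+\kappa)\Psi_{t-1}.
\end{aligned}
$$

Since $\Psi_0=1$, we get $\mathbb E_\circ\Psi_m\le2^{r/4}$. On $\mathcal G_z$ we have $U_m(\bar z)^4\le2^{-r/2}\Psi_m$. By Hölder's inequality,

$$
\big|\mathbb E_\circ[U_m(\bar z)\mathbf 1_{\mathcal E}]\big|\le\big(2^{-r/2}\,2^{r/4}\big)^{1/4}=2^{-r/16}.
$$

Removing the conditioning proves (B.3).

*Conclusion.* For an arbitrary event $\mathcal E$, apply (B.3) to $\mathcal E\cap\mathcal G_z$ and sum over $j$. This gives

$$
\mathbb Q(\mathcal E)-\mathbb P_z(\mathcal E)\le\mathbb Q(\mathcal G_z^c)+s\,2^{-r/16}.
$$

Take the supremum over $\mathcal E$, average over $z$, and use (B.2). ∎

### B.3 Proofs of Lemmas 3.7 and 3.8

*Proof of Lemma 3.7.* Assign each coordinate independently and uniformly to one of three parts. Accept $x$ if exactly one part contains an odd number of its ones. This test is a function of three parities, so it has at most $8$ terms. It accepts every unit vector and rejects every vector of even weight.

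Suppose $x$ has odd weight at least $3$, and condition on the parts of all but two of its ones. The vector of the three parities so far is either $(1,1,1)$ or a unit vector. After the last two ones are assigned, it equals $(1,1,1)$ with probability $1/3$ in the first case and $2/9$ in the second. So $x$ is rejected with probability at least $2/9$.

Let $g$ be the average of $41r$ independent tests. For each $x$ that is not a unit vector, Hoeffding's inequality gives $\mathbb P(g(x)>8/9)\le e^{-82r/81}$. Since $2^re^{-82r/81}<1$, some choice of tests works for all $x$. ∎

*Proof of Lemma 3.8.* Fix the coins and a set $J\subseteq[m]$ of size $j$. Suppose the first $j$ fresh hits occur at the times in $J$.

This determines the run up to time $\max J$. Indeed, if a queried $x$ lies in the span of the earlier hits, then $Hx$ is known by linearity, and so is the answer. Otherwise, the answer is yes exactly when the current time belongs to $J$.

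Hence $J$ determines $j$ equations $Hx=y$ with linearly independent vectors $x$. They all hold with probability $2^{-\ell j}$. A union bound over $J$ finishes the proof. ∎

### B.4 Proof of Proposition 3.9

The function (3.1) takes values in $[0,1]$. Its second term is a function of $\ell+2$ parities, so $f$ has at most $328r+2^{\ell+2}$ terms. After adding dummy variables, $f\in\mathcal S_{n,s}$.

If $x$ is not a unit vector, then $f(x,y)\le\frac9{10}\cdot\frac89+\frac1{10}=\frac9{10}$. Thus $f(x,y)>9/10$ exactly when $x=e_i$, $y=He_i$ and $\alpha_i=\beta_i=1$ for some $i$. In that case $f(x,y)=1$. If $\alpha$ and $\beta$ intersect, every $\varepsilon$-optimal point therefore identifies a common coordinate.

Given an $m$-query maximization algorithm, two players holding $\alpha$ and $\beta$ simulate it on exact values. They draw $H$ and the algorithm's coins publicly, and treat each query as follows.

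- If it is not a hit, its value is $\frac9{10}g(x)$, which both players know.
- If it is a fresh hit, they exchange $\langle\alpha,x\rangle$ and $\langle\beta,x\rangle$.
- If it is any other hit, they already know both parities by linearity.

If the output has $x=e_i$, they exchange $\alpha_i$ and $\beta_i$, and report an intersection when both equal $1$. In all other cases they report disjointness. They also stop and report disjointness upon reaching $j=\lceil2em2^{-\ell}\rceil+4$ fresh hits.

For fixed $\alpha,\beta$, the run depends on $H$ only through the oracle of Lemma 3.8. The probability of stopping early is therefore at most

$$
\Big(\frac{em}{j2^\ell}\Big)^j\le2^{-j}\le\frac1{16}.
$$

The protocol errs with probability at most $1/4+1/16<1/3$ and communicates at most $2j+2$ bits. Lemma A.2 gives $2j+2=\Omega(r)$. For large $r$, this implies $m\ge c\,r2^\ell$. ∎

### B.5 Proofs of the lower bound of Theorem 3.1 and of Corollary 3.2

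*Theorem 3.1.* Suppose first that $s$ exceeds a large constant. Proposition 3.6 with $K=1$ and $r=\lfloor s/16\rfloor$ gives $m^{\max}\ge c\sigma^2s^3/\varepsilon^2$. Proposition 3.9 with $r=\lfloor s/656\rfloor$ and $\ell=\lfloor\log_2(s/8)\rfloor$ gives $m^{\max}\ge cs^2$. The second bound holds for every $\sigma$, since zero noise is admissible.

For bounded $s$, consider $f=\pm\varepsilon\chi_{e_1}$. A successful output identifies the sign. This requires $m\ge1$. Under Gaussian noise the two transcript laws have divergence $2m\varepsilon^2/\sigma^2$, so Pinsker's inequality also gives $m\ge\sigma^2/(4\varepsilon^2)$. ∎

*Corollary 3.2.* The upper bound follows from Proposition 3.4, and the noise term of the lower bound is Lemma A.3. It remains to show $m^*\ge csn$ for exact queries and $\varepsilon<1/2$.

For $s<8$, identifying one of the $2^n$ Walsh functions from binary answers takes $\Omega(n)$ queries. For $s\ge8$, let $\ell=\lfloor\log_2s\rfloor$ and $r=n-\ell\ge n/2$, and take $f(x,y)=\mathbf 1\{y=Hx\}$.

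A successful learner determines $H$. By then querying the $r$ points $(e_i,He_i)$, it reaches $r$ fresh hits in total. Lemma 3.8 gives

$$
\frac34\le\binom{m+r}r2^{-\ell r}\le\Big(\frac{e(m+r)}{r2^\ell}\Big)^r.
$$

Since $2^\ell\ge8$, it follows that $m\ge r\big(\frac3{4e}2^\ell-1\big)\ge csn$. ∎

## C Omitted proofs of Section 4

Throughout, $\Delta=\|f\|_{L_\infty}$.

### C.1 Proof of Lemma 4.2

If $h$ has at most $2s$ terms, then $h^{p/2}$ has at most

$$
\binom{2s+p/2}{p/2}\le(5e/b^2)^{p/2}
$$

terms. For a function with $t$ terms, the $L_\infty$ norm is at most $\sqrt t$ times the $L_2$ norm. Applying this to $h^{p/2}$ gives

$$
b\|h\|_{L_\infty}\le4\|h\|_{L_p}.
\tag{C.1}
$$

Let $\rho$ be any nonzero function, and put $\eta=\|\theta(\rho)\|_1$. Sample $s$ frequencies independently with probabilities $|\theta_S(\rho)|/\eta$. Let $\rho'$ be the average of the corresponding functions $\eta\operatorname{sign}(\theta_S(\rho))\chi_S$. Then $\rho'$ has at most $s$ terms and $\|\rho'\|_{L_\infty}\le\eta$.

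Symmetrization and Khintchine's inequality give $\mathbb E|\rho'(x)-\rho(x)|^p\le(2b\eta)^p$ for every $x$. So some realization has $\|\rho'-\rho\|_{L_p}\le2b\eta$. Applying (C.1) to $f-\rho'$ yields

$$
b\Delta\le4\|f-\rho'\|_{L_p}+b\eta\le4\|f-\rho\|_{L_p}+9b\eta.
$$

The same bound holds for $\rho=0$ by (C.1). Therefore

$$
\min_\rho\big\{\|f-\rho\|_{L_p}+b\|\theta(\rho)\|_1\big\}\ge b\Delta/9.
$$

The left side is a norm of $f$. Its dual unit ball consists of the functions $\phi_0$ with $\|\phi_0\|_{L_{p/(p-1)}}\le1$ and $\|\theta(\phi_0)\|_\infty\le b$. Hence one such function satisfies $\langle\phi_0,f\rangle\ge b\Delta/9$.

Set $\phi=\phi_0\mathbf 1\{|\phi_0|\le L\}$. Then $\|\phi\|_{L_1}\le1$, $\|\phi\|_{L_\infty}\le L$, and

$$
\|\phi-\phi_0\|_{L_1}\le L^{-1/(p-1)}=b/36.
$$

It follows that $\|\theta(\phi)\|_\infty\le2b$ and $\langle\phi,f\rangle\ge b\Delta/9-b\Delta/36=b\Delta/12$. ∎

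### C.2 Proof of Lemma 4.3

We have $\|\phi\|_{L_2}^2\le L$, $L\ge36/b\ge36$ and $2^k\ge L^{23}$. The images under $A$ of any three distinct points are independent and uniform. By Chebyshev's inequality, the first conclusion fails with probability at most $L2^{-k}$, and the third with probability at most $(24/b)^2L2^{-k}$.

For the second conclusion, write $\phi=\phi_1+\phi_2$, where $\phi_1$ keeps the coefficients larger than $L^{-3}$ in absolute value. By Parseval's identity, $\phi_1$ has at most $L^7$ terms and $\|\theta(\phi_1)\|_1\le L^4$. Except with probability $L^{14}2^{-k}$, its frequencies remain distinct after composition with $A$. On that event, $\|\theta(\phi_1\circ A)\|_\infty\le2b$.

The remainder satisfies $\|\phi_2\|_{L_\infty}\le2L^4$ and $\sum_S\theta_S(\phi_2)^4\le L^{-5}$. We apply the identity

$$
\sum_\lambda\theta_\lambda(h)^4=\mathbb E\big[h(y_1)h(y_2)h(y_3)h(y_1+y_2+y_3)\big]
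$$

to $h=\phi_2\circ A$, and average over $A$. A triple of distinct points contributes $\sum_S\theta_S(\phi_2)^4$. The other triples have total probability at most $3\cdot2^{-k}$. Hence

$$
\mathbb E\sum_\lambda\theta_\lambda(\phi_2\circ A)^4\le L^{-5}+48L^{16}2^{-k}\le2L^{-5}.
$$

By Markov's inequality, $\|\theta(\phi_2\circ A)\|_\infty\le b$ except with probability $2L^{-5}b^{-4}$. The four failure probabilities sum to less than $0.01$. ∎

### C.3 Proof of the upper bound of Theorem 4.1

If $\Delta\le\varepsilon$, every output is correct, so assume $\Delta>\varepsilon$. Let $p$ be the smallest even integer at least $400^2s/K^2$.

If $p>s$, then $K$ is bounded by a constant. In this case we use the algorithm of Section 3.1 and maximize the absolute value of the estimate.

Otherwise $400/K\le b\le C/K$, and the dimension in Lemma 4.3 is $k=O(s\log(2K)/K^2)$. Draw $A$ and put $g=f\circ A$. By Proposition 3.4, we obtain $\widehat g$ with $\|\theta(g)-\theta(\widehat g)\|_1\le\varepsilon/288$ from

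$$
O(s^2+sk+\sigma^2s^2k/\varepsilon^2)
$$

queries. This is within the claimed bound.

Let $\psi^\star$ maximize $\langle\psi,\widehat g\rangle$ subject to $\|\psi\|_{L_1}\le2$ and $\|\theta(\psi)\|_\infty\le3b$. Every feasible $\psi$ satisfies $|\langle\psi,g-\widehat g\rangle|\le b\varepsilon/96$. On the event of Lemma 4.3,

$$
\langle\psi^\star,g\rangle\ge\frac{b\Delta}{24}-\frac{b\varepsilon}{48}\ge\frac{b\Delta}{48}.
$$

A point $y$ drawn with probability proportional to $|\psi^\star(y)|$ therefore has $\mathbb E|g(y)|\ge b\Delta/96$. Since $|g|\le\Delta$,

$$
\mathbb P\big(|g(y)|\ge b\Delta/192\big)\ge b/192.
$$

Draw $\lceil C/b\rceil$ such points and estimate $g$ at each one within $b\varepsilon/800$. Return $Ay$ for the point $y$ whose estimate is largest in absolute value. With probability at least $0.9$,

$$
|f(Ay)|\ge\frac{b\Delta}{192}-\frac{b\varepsilon}{400}\ge\frac{b\Delta}{400}\ge\frac\Delta K.
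$$

This last step uses $O(K+\sigma^2K^3\log(2K)/\varepsilon^2)$ queries, which is $O(s+\sigma^2s^2/\varepsilon^2)$ because $K\le\sqrt s$. The total failure probability is at most $0.01+0.1+0.1<1/4$. ∎
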